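\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Complexity Separation for Strongly Convex-Strongly Concave Saddle Point Problems with Nonconvex Composites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem $\min_x\max_y p(x)+R(x,y)-q(y)$, where the three terms are $L_p$-, $L_R$- and $L_q$-smooth and have separate gradient oracles. Known optimal methods need convex $p,q$ and convex-concave $R$. We require only the whole objective to be $\mu_x$-strongly convex and $\mu_y$-strongly concave. If $p$ and $R(\cdot,y)$ are convex, our method makes $\cO(\sqrt{L_p/\mu_x}\log\frac1\varepsilon)$, $\cO(\sqrt{L_q/\mu_y}\log\frac1\varepsilon)$ and $\cO(\frac{L_R}{\sqrt{\mu_x\mu_y}}\log\frac1\varepsilon)$ calls of $\nabla p$, $\nabla q$ and $\nabla R$, even when $q$ is nonconvex and $R(x,\cdot)$ is nonconcave. Thus nonconvexity on one side costs nothing. If it occurs on both sides, no deterministic method meets the three bounds together. Up to constants there are then exactly two Pareto optimal triples of oracle counts, and we attain both. These results follow from a general theorem. For any fixed number of terms, with arbitrary block smoothness constants and any degree of nonconvexity, we determine up to constant factors all oracle counts that a deterministic method can achieve simultaneously.
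\end{abstract}

\section{Introduction}

We consider the composite saddle point problem (SPP)
\begin{equation}\label{pr:three}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ p(x)+R(x,y)-q(y)
\end{equation}
and its extension to $m$ terms,
\begin{equation}\label{pr:sum}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ F(x,y)=\sum_{i=1}^m F_i(x,y).
\end{equation}
The objective is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Each term is smooth, and the calls of its gradient are counted separately. For $L_p$-, $L_q$- and $L_R$-smooth terms in \eqref{pr:three}, put
\[
\kappa_p=\frac{L_p}{\mu_x},\qquad \kappa_q=\frac{L_q}{\mu_y},\qquad \kappa_R=\frac{L_R}{\sqrt{\mu_x\mu_y}}.
\]

Borodich, Kormakov, Kovalev, Beznosikov and Gasnikov \cite{source} solved \eqref{pr:three} with $\cO((\sqrt{\kappa_p}+\sqrt{\kappa_q})\log\frac1\varepsilon)$ calls of $\nabla p$ and $\nabla q$, independently of $L_R$. The three counts were later separated completely, first for bilinear $R$ \cite{bilinear} and recently for general $R$ by Podlipnova et al.\ \cite{nonlinear}. All these results assume that \emph{every term} is convex in $x$ and concave in $y$. This does not follow from the same property of the sum. Nor can it be arranged by moving a quadratic between terms: making $q$ convex in this way generally destroys the concavity of $R(x,\cdot)$. The following examples lie outside the known theory.

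\textbf{Robust learning.} In penalized adversarial training \cite{sinha}, $R(x,y)$ is the loss of a model $x$ on data perturbed by $y$, and $q$ penalizes the perturbation. The loss may be convex in the model, but it is rarely concave in the perturbation. Only $R-q$ is concave.

\textbf{Optimization under similarity.} A server that holds an approximation $\hat f$ of a distributed loss $f$ writes $f=\hat f+(f-\hat f)$ \cite{similarity,sliding}. Gradients of the second term require communication. This term has a small smoothness constant, but it is not convex.

\textbf{Several couplings.} The players may interact through two mechanisms, such as an expensive simulator and a cheap but stiff penalty. The problem then has two nonseparable terms that should be called at different rates.

These examples lead to the question
\begin{center}
\textit{Which oracle complexities can be achieved together when only the sum is convex-concave?}
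\end{center}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Reference} & \textbf{Calls of $\nabla p$} & \textbf{Calls of $\nabla q$} & \textbf{Calls of $\nabla R$}\\\hline
\multicolumn{4}{|c|}{\textbf{Convex composites} ($\rho_x=\rho_y=0$)}\\\hline
Borodich et al.\ \cite{source} & \multicolumn{2}{c|}{$\sqrt{\kappa_p}+\sqrt{\kappa_q}$} & $(\sqrt{\kappa_p}+\sqrt{\kappa_q}+\kappa_R)\log\frac{L_R}{\min\{\mu_x,\mu_y\}}$\\\hline
Podlipnova et al.\ \cite{nonlinear} & $\sqrt{\kappa_p}$ & $\sqrt{\kappa_q}$ & $\kappa_R$\\\hline
\multicolumn{4}{|c|}{\textbf{Nonconvexity on one side} ($\rho_x=0$, any $\rho_y$)}\\\hline
\cite{nonlinear} with coupling $R-q$ & $\sqrt{\kappa_p}$ & \multicolumn{2}{c|}{$\sqrt{\kappa_q}+\kappa_R(1+L_q/L_R)^{1/4}$}\\\hline
\textbf{This paper} (optimal) & $\sqrt{\kappa_p}$ & $\sqrt{\kappa_q}$ & $\kappa_R$\\\hline
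\multicolumn{4}{|c|}{\textbf{Nonconvexity on both sides}}\\\hline
\cite{nonlinear} with a single oracle & \multicolumn{3}{c|}{$\sqrt{\kappa_p}+\sqrt{\kappa_q}+\kappa_R(1+L_p/L_R)^{1/4}(1+L_q/L_R)^{1/4}$}\\\hline
\textbf{This paper}, budget I & $\sqrt{\kappa_p}$ & $\sqrt{\kappa_q(1+\rho_x/\mu_x)}$ & $\kappa_R$\\\hline
\textbf{This paper}, budget II & $\sqrt{\kappa_p(1+\rho_y/\mu_y)}$ & $\sqrt{\kappa_q}$ & $\kappa_R$\\\hline
\textbf{This paper}, lower bound & \multicolumn{3}{c|}{every deterministic method needs at least budget I or at least budget II}\\\hline
\end{tabular}
\caption{Oracle complexities for \eqref{pr:three}, without absolute constants and the factor $\log\frac1\varepsilon$. The weak convexity constants $\rho_x,\rho_y$ are defined in Assumption~\ref{as:weak}. A merged cell bounds each of the counts it covers.}
\label{tab}
\end{table}

\subsection{Contributions and related works}

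We answer this question for deterministic methods, up to factors that depend only on $m$.

$\bullet$ \textbf{One nonconvex composite is free.} The optimal bounds of the convex case remain valid when termwise convexity is dropped for one of the two players (Corollary~\ref{cor:three}). This strengthens the main theorem of \cite{source} in both its hypotheses and its conclusion; see Table~\ref{tab}.

$\bullet$ \textbf{Two nonconvex composites are not.} Either composite can be called at its optimal rate, but the other then pays a polynomial factor. No intermediate trade-off exists (Corollary~\ref{cor:two}).

$\bullet$ \textbf{All achievable complexities.} For problem \eqref{pr:sum} we give an explicit condition on the oracle counts that is both sufficient (Theorem~\ref{th:main}) and necessary (Theorem~\ref{th:lower}). The main upper bound of \cite{nonlinear} is the special case of two convex composites and one convex-concave coupling.

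$\bullet$ \textbf{New method.} We divide the partial gradients of the terms into two groups and accelerate the groups in opposite variables. The division is read off a graph, and it changes along a recursion of depth at most $3m$.

The method and the hard instance both build on ideas from \cite{nonlinear}. Section~\ref{sec:disc} explains which ingredients come from there and from other works.

\subsection{Preliminaries}

\textbf{Notation.} Norms are Euclidean, $z=(x,y)$, and $[t]_1=\max\{1,t\}$, applied entrywise to lists. A function is $L$-smooth if its gradient is $L$-Lipschitz. A function $f$ is $\rho$-weakly convex, and $-f$ is $\rho$-weakly concave, if $f+\frac\rho2\|\cdot\|^2$ is convex. Let $z^*$ be the saddle point, $z^0$ the starting point and $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. We call $z$ an \emph{$\varepsilon$-solution} if $\|z-z^*\|_\mu^2\le\varepsilon\|z^0-z^*\|_\mu^2$. Passing to the unweighted absolute error changes only the argument of the logarithm in our upper bounds.

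\begin{assumption}\label{as:smooth}
Each $F_i$ is continuously differentiable, and for all $z,z'$
\begin{align*}
\|\nabla_xF_i(z)-\nabla_xF_i(z')\|&\le L^i_{xx}\|x-x'\|+L^i_{xy}\|y-y'\|,\\
\|\nabla_yF_i(z)-\nabla_yF_i(z')\|&\le L^i_{xy}\|x-x'\|+L^i_{yy}\|y-y'\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:sum}
The sum $F$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.
\end{assumption}

\begin{assumption}\label{as:weak}
Each $F_i$ is $\rho_x$-weakly convex in $x$ and $\rho_y$-weakly concave in $y$, with $\rho_x,\rho_y\ge0$.
\end{assumption}

Assumption~\ref{as:weak} is not a restriction, since it always holds with $\rho_x=\max_iL^i_{xx}$ and $\rho_y=\max_iL^i_{yy}$. The \emph{data} $\pi$ of the problem is the list of numbers
\[
a_i=\Big[\frac{L^i_{xx}}{\mu_x}\Big]_1,\quad b_i=\Big[\frac{L^i_{xy}}{\sqrt{\mu_x\mu_y}}\Big]_1,\quad c_i=\Big[\frac{L^i_{yy}}{\mu_y}\Big]_1,\quad r=\Big[\frac{\rho_x}{\mu_x}\Big]_1,\quad s=\Big[\frac{\rho_y}{\mu_y}\Big]_1 .
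\]
Put $a_{ll}=a_l$ and $c_{ll}=c_l$, and for distinct indices put
\[
a_{il}=\min\{a_i,a_l,r\},\qquad c_{jl}=\min\{c_j,c_l,s\}.
\]
For $i\ne l$, the number $a_{il}$ measures how much nonconvexity of $F_l$ in $x$ can be compensated by $F_i$.

A \emph{budget} is a vector $N=(N_1,\dots,N_m)$. It stands for $N_i\log\frac1\varepsilon$ calls of $\nabla F_i$. Its \emph{slacks} are
\[
u_i=N_i/\sqrt{a_i},\qquad v_i=N_i/\sqrt{c_i}.
\]

\begin{definition}
A budget $N$ is \emph{admissible} for $\pi$ if, for all $i,j,l\in\{1,\dots,m\}$, not necessarily distinct,
\begin{gather}
N_i\ge\max\{\sqrt{a_i},\,b_i,\,\sqrt{c_i}\},\tag{A1}\label{A1}\\
u_i\ge\sqrt{c_{jl}}\quad\text{or}\quad v_j\ge\sqrt{a_{il}}\quad\text{or}\quad u_iv_j\ge b_l.\tag{A2}\label{A2}
\end{gather}
\end{definition}

A triple $(i,j,l)$ is \emph{critical} if $a_{il}$, $b_l$ and $c_{jl}$ all exceed $1$. For every other triple, \eqref{A2} follows from \eqref{A1}.

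\section{Optimal Algorithm}

We first describe one accelerated reduction. We then apply it recursively and count the oracle calls. Finally we specialize the result to \eqref{pr:three}.

\subsection{Idea}

An accelerated method for a convex function $f$ can be viewed as $T$ proximal steps on the functions $x\mapsto A_kf(\alpha_kx+(1-\alpha_k)\bar x^{k-1})$, where $\bar x^{k-1}$ is a running average \cite{bilinear}. Since $A_k\alpha_k^2=\cO(T^{-2})$, averaging the argument divides the smoothness constant by $T^2$. For a convex-concave function one can average one of the two arguments, provided that the gradient in the other argument is replaced by a difference of consecutive gradients \cite{nonlinear}. Averaging $y$ turns the constants $(a,b,c)$ into $(a,b/T,c/T^2)$. Averaging $x$ turns them into $(a/T^2,b/T,c)$.

We use both reductions at once. We write the optimality condition as $G(z)+H(z)=0$, average $y$ in $G$, and average $x$ in $H$. Convexity is needed only for each group as a whole, and the terms inside a group remain separately accessible. For example, suppose that $p$ and $R(\cdot,y)$ are convex. We can build $H$ from $p$ and $G$ from $R-q$. Both $\kappa_p$ and $\kappa_q$ are then divided by $T^2$, whether or not $q$ is convex.

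In general, the two partial gradients of a weakly coupled term may have to go to different groups. A group then describes a game that is only approximately zero-sum. For a function $\varphi$ and points $z,z'$, write
\[
\square\varphi=\varphi(x,y)-\varphi(x',y)-\varphi(x,y')+\varphi(x',y').
\]

\begin{definition}
An operator $G=(G_x,G_y)$ is \emph{$\mu$-regular} if $G=(\nabla_xf,-\nabla_yg)$ for $C^1$ functions $f,g$ such that $f$ is $\mu$-strongly convex in $x$, $g$ is $\mu$-strongly concave in $y$, and $|\square(f-g)|\le\frac\mu4\|x-x'\|\|y-y'\|$ for all $z,z'$.
\end{definition}

\begin{algorithm}[H]
\caption{Two-sided accelerated reduction}\label{alg:step}
\begin{algorithmic}[1]
\State \textbf{Input:} operators $G,H$ and a point $z^0$. \textbf{Parameters:} $\mu,M,\theta>0$ and an integer $T\ge1$.
\State $w^0=\bar z^0=z^0$, \ $e^0=0$
\For{$k=1,\dots,T$}
\State $A_k=\theta k^2/T^2$, \ $\alpha_k=(2k-1)/k^2$
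\State For $z=(x,y)$ write $(\bar x,\bar y)=\alpha_kz+(1-\alpha_k)\bar z^{k-1}$ and define
\[
\Delta_k(z)=A_k\begin{pmatrix}G_x(x,\bar y)+\alpha_kH_x(\bar x,y)\\ H_y(\bar x,y)+\alpha_kG_y(x,\bar y)\end{pmatrix}-e^{k-1}
\]
\State Find $z^k$ such that
\begin{equation}\label{eq:crit}
\|\Delta_k(z^k)+M(z^k-w^{k-1})\|\le M\|z^k-w^{k-1}\|
\end{equation}
\State $w^k=w^{k-1}-\Delta_k(z^k)/M$, \ $\bar z^k=\alpha_kz^k+(1-\alpha_k)\bar z^{k-1}$
\State $e^k=A_k\big(G_x(x^k,\bar y^k),\,H_y(\bar x^k,y^k)\big)$
\EndFor
\State \textbf{Output:} $z^+=(Mw^T+\theta\mu z^T)/(M+\theta\mu)$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}

\begin{theorem}\label{th:step}
Let $G$ and $H$ be $\mu$-regular, and let $G(z^*)+H(z^*)=0$. Then the output of Algorithm~\ref{alg:step} satisfies
\[
\|z^+-z^*\|^2\le\frac{M}{M+\theta\mu}\|z^0-z^*\|^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:step}. From now on we fix
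\begin{equation}\label{eq:par}
M=20m,\qquad \mu=8m,\qquad \theta=1/(M+4).
\end{equation}

\textbf{Splitting the terms.} The recursion stays within the following class of problems.

\begin{definition}
Let $\pi$ be data with all entries at least $1$. A \emph{standard equation} with data $\pi$ has the form $V(z):=\sum_{i=1}^mV_i(z)+Mz=0$, where:
\begin{itemize}
\item[\rm(S1)] $V_i=(\nabla_xf_i,-\nabla_yg_i)$ for $C^1$ functions $f_i,g_i$, and $f_i=g_i$ whenever $b_i>1$;
\item[\rm(S2)] $\|\nabla_xf_i(z)-\nabla_xf_i(z')\|\le a_i\|x-x'\|+b_i\|y-y'\|$ and\\ $\|\nabla_yg_i(z)-\nabla_yg_i(z')\|\le b_i\|x-x'\|+c_i\|y-y'\|$;
\item[\rm(S3)] in $x$, the sum $\sum_if_i$ is convex and each $f_i$ is $r$-weakly convex; in $y$, the sum $\sum_ig_i$ is concave and each $g_i$ is $s$-weakly concave.
\end{itemize}
A term is \emph{explicit} if $V_i(z)=\zeta z+e$ with a known number $\zeta\ge0$ and a known vector $e$.
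\end{definition}

A standard equation has a unique solution (Appendix~\ref{app:not}). For an admissible budget $N$, the \emph{rank} of $(\pi,N)$ is the number of entries greater than $1$ in the list $(N_i,u_i,v_i)_{i\le m}$. It is at most $3m$, and it is zero exactly when all $N_i=1$.

Suppose that the rank is positive. Form a graph with $2m$ vertices, labelled $f_1,\dots,f_m,g_1,\dots,g_m$, and with the edges
\[
f_lg_l\ \text{ if }b_l>1,\qquad f_if_l\ \text{ if }i\ne l\text{ and }a_{il}>1,\qquad g_jg_l\ \text{ if }j\ne l\text{ and }c_{jl}>1 .
\]
Call $f_i$ \emph{tight} if $u_i=1<a_i$, and call $g_j$ \emph{tight} if $v_j=1<c_j$. Let $\cH$ be the union of the connected components that contain a tight $f$-vertex, and let $\cG$ consist of the other vertices. Define
\begin{gather}
G(z)=\Big(\sum_{f_i\in\cG}\nabla_xf_i(z),\ -\sum_{g_j\in\cG}\nabla_yg_j(z)\Big)+\frac M2z,\qquad H=V-G,\label{eq:GH}\\
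t=\min\big(\{N_i:N_i>1\}\cup\{u_i:f_i\in\cG,\ a_i>1\}\cup\{v_j:g_j\in\cH,\ c_j>1\}\big).\label{eq:t}
\end{gather}
The data $\pi'$ and the budget $N'$ of the next level are as follows:
\begin{itemize}
\item $N_i'=[N_i/t]_1$ and $b_i'=[b_i/t]_1$ for all $i$;
\item $a_i'=[a_i/t^2]_1$ if $f_i\in\cH$, and $c_j'=[c_j/t^2]_1$ if $g_j\in\cG$;
\item $r'=[r/t^2]_1$ if every $f_i$ with $a_i>1$ lies in $\cH$, and $s'=[s/t^2]_1$ if every $g_j$ with $c_j>1$ lies in $\cG$;
\item all remaining entries are unchanged.
\end{itemize}

\begin{lemma}\label{lem:split}
Consider a standard equation with data $\pi$ and an admissible budget $N$ of positive rank.
\begin{itemize}
\item[\rm(a)] We have $t>1$, the budget $N'$ is admissible for $\pi'$, and $(\pi',N')$ has smaller rank than $(\pi,N)$.
\item[\rm(b)] The operators $G$ and $H$ are $\mu$-regular.
\item[\rm(c)] For $T=\lceil t\rceil$, each auxiliary equation $\Delta_k(z)+M(z-w^{k-1})=0$ is standard with data $\pi'$. One evaluation of its $i$-th term takes at most two evaluations of $V_i$ and none of the other terms.
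\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{app:split}, also specifies the terms of the auxiliary equation.

\textbf{Auxiliary subproblem complexity.} Condition \eqref{eq:crit} asks for a small residual, whereas Theorem~\ref{th:step} controls a distance. A direct conversion would lose a logarithm of the condition numbers. To avoid this loss, we increase the regularization geometrically and replace each term by an explicit one as soon as the regularization dominates it.

\begin{algorithm}[H]
\caption{Recursive method for a standard equation}\label{alg:rec}
\begin{algorithmic}[1]
\Procedure{Solve}{$V,\pi,N,z^0$}\Comment{terms with $N_i=1$ must be explicit}
\State If all $N_i=1$, \textbf{return} the exact solution
\State Compute $G,H,t,\pi',N'$ as above, and set $T=\lceil t\rceil$
\State Run Algorithm~\ref{alg:step} $600m$ times, first from $z^0$ and then from the previous output. To find $z^k$, apply \textsc{Refine} to the auxiliary equation with $(\pi',N')$ and starting point $w^{k-1}$
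\State \textbf{return} the last output
\EndProcedure
\Procedure{Refine}{$V,\pi,N,z^0$}
\State $\hat z^0=z^0$, \ $J=\lceil\log_2\max_iN_i\rceil$
\For{$n=0,\dots,J$}
\State $\pi^{(n)}=[\pi/4^n]_1$, \ $N^{(n)}=[N/2^n]_1$
\State If $n\ge1$, divide every $V_i$ by $4$ and then subtract $\frac34M\hat z^n$ from $V_1$
\State For each $i$ such that $N_i^{(n)}=1$ for the first time, replace $V_i$ by $z\mapsto V_i(\hat z^n)+z-\hat z^n$
\State $\hat z^{n+1}=\textsc{Solve}(V,\pi^{(n)},N^{(n)},\hat z^n)$
\EndFor
\State \textbf{return} $\hat z^{J+1}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rec}
Let $K_0=0$ and $K_h=4800m(K_{h-1}+1)$. Consider a standard equation with data $\pi$, solution $z^*$, and an admissible budget $N$ of rank at most $h$.
\begin{itemize}
\item[\rm(a)] If the terms with $N_i=1$ are explicit, then \textsc{Solve} returns $z$ with $\|z-z^*\|\le\frac1{32}\|z^0-z^*\|$. It evaluates each $V_i$ with $N_i>1$ at most $K_hN_i$ times.
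\item[\rm(b)] \textsc{Refine} returns $z$ with $\|V(z)\|\le M\|z-z^0\|$. It evaluates each $V_i$ at most $(2K_h+1)N_i$ times.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rec}.

\textbf{Overall complexity.} Restarting \textsc{Solve} gives our main upper bound.

\begin{theorem}\label{th:main}
Consider problem \eqref{pr:sum} under Assumptions \ref{as:smooth}--\ref{as:weak}, and let $N$ be any admissible budget. For $0<\varepsilon\le\frac12$, a deterministic method finds an $\varepsilon$-solution with at most
\[
C(m)\,N_i\log\frac1\varepsilon\quad\text{calls of }\nabla F_i,\qquad\text{simultaneously for }i=1,\dots,m,
\]
where $C(m)$ depends only on $m$.
\end{theorem}

\begin{proof}
Replace $F_i(x,y)$ by $F_i(x\sqrt{M/\mu_x},\,y\sqrt{M/\mu_y})$. The sum becomes $M$-strongly convex-strongly concave, and $\|\cdot\|_\mu$ becomes a multiple of the Euclidean norm. Subtract $\frac M2(\|x\|^2-\|y\|^2)$ from the first term, and let $f_i=g_i$ be the resulting functions. The optimality condition is then a standard equation with data $2M\pi$.

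The budget $2MN$ satisfies \eqref{A1} for $2M\pi$. It also satisfies \eqref{A2}, because both sides of each inequality there are multiplied by the same factor. All its entries exceed $1$, so no term has to be explicit. By Theorem~\ref{th:rec}(a), $\lceil\log_{1024}\frac1\varepsilon\rceil$ successive runs of \textsc{Solve} suffice. Each run makes at most $2MK_{3m}N_i$ calls of $\nabla F_i$.
\end{proof}

\subsection{SPP with nonconvex composites}\label{sec:three}

We return to \eqref{pr:three}, with $(F_1,F_2,F_3)=(p,-q,R)$. The terms are $L_p$-, $L_q$- and $L_R$-smooth and satisfy Assumptions \ref{as:sum} and \ref{as:weak}. Enlarging the constants if necessary, we assume
\[
L_p\ge2\mu_x,\qquad L_q\ge2\mu_y,\qquad L_R\ge4\max\{\mu_x,\mu_y\}.
\]
Since $p+R(\cdot,y)$ is convex, both summands are $\min\{L_p,L_R\}$-weakly convex. We may therefore take $\rho_x\le\min\{L_p,L_R\}$ and, likewise, $\rho_y\le\min\{L_q,L_R\}$.

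\begin{corollary}\label{cor:three}
Each of the budgets
\begin{equation}\label{eq:two}
N^{\rm I}=\big(\sqrt{\kappa_p},\ \sqrt{r\kappa_q},\ \kappa_R\big),\qquad N^{\rm II}=\big(\sqrt{s\kappa_p},\ \sqrt{\kappa_q},\ \kappa_R\big)
\end{equation}
for $(\nabla p,\nabla q,\nabla R)$ is achievable up to an absolute constant. In particular, if $\rho_x\le\mu_x$ \emph{or} $\rho_y\le\mu_y$, an $\varepsilon$-solution can be found with
\[
\cO\Big(\sqrt{\tfrac{L_p}{\mu_x}}\log\tfrac1\varepsilon\Big),\qquad \cO\Big(\sqrt{\tfrac{L_q}{\mu_y}}\log\tfrac1\varepsilon\Big),\qquad \cO\Big(\tfrac{L_R}{\sqrt{\mu_x\mu_y}}\log\tfrac1\varepsilon\Big)
\]
calls of $\nabla p$, $\nabla q$ and $\nabla R$, respectively.
\end{corollary}

\begin{proof}
The triples $(a_i,b_i,c_i)$ are $(\kappa_p,1,1)$, $(1,1,\kappa_q)$ and $(L_R/\mu_x,\kappa_R,L_R/\mu_y)$, so \eqref{A1} holds. A critical triple has $l=3$, $i\in\{1,3\}$ and $j\in\{2,3\}$. Since $u_3=\sqrt{c_3}$ and $v_3=\sqrt{a_3}$, condition \eqref{A2} holds if $i=3$ or $j=3$. For $(1,2,3)$ we have $a_{13}=r$ and $c_{23}=s$. The budget $N^{\rm I}$ has $v_2=\sqrt r$, and $N^{\rm II}$ has $u_1=\sqrt s$. Apply Theorem~\ref{th:main}.
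\end{proof}

\section{Bilinear and Multiple Couplings}

We record three more cases of Theorem~\ref{th:main}. Assumptions \ref{as:smooth}--\ref{as:weak} are in force throughout.

\subsection{Bilinear SPP with nonconvex summands}

With a bilinear coupling, nonconvexity is free on both sides.

\begin{corollary}
Let $F=\sum_ip_i(x)+x^\top By-\sum_jq_j(y)$, where the functions $p_i$ and $q_j$ are $L_{p_i}$- and $L_{q_j}$-smooth and may be nonconvex. The budget with entries $[L_{p_i}/\mu_x]_1^{1/2}$, $[L_{q_j}/\mu_y]_1^{1/2}$ and $[\|B\|/\sqrt{\mu_x\mu_y}]_1$ is admissible.
\end{corollary}

\begin{proof}
Every term has $\min\{a_l,b_l,c_l\}=1$, so no triple is critical.
\end{proof}

\subsection{Several convex-concave couplings}

If all terms are convex-concave, each can be called as rarely as if the others were absent.

\begin{corollary}\label{cor:cc}
If $\rho_x\le\mu_x$ and $\rho_y\le\mu_y$, then $N$ is admissible if and only if
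\[
N_i\ge\max\big\{\sqrt{a_i},\ b_i,\ \sqrt{c_i},\ \sqrt{b_i}\,(a_ic_i)^{1/4}\big\}\qquad\text{for all }i.
\]
\end{corollary}

\begin{proof}
Since $r=s=1$, a critical triple has $i=j=l$. For $i=j=l$, condition \eqref{A2} says that $N_i\ge\sqrt{a_ic_i}$ or $N_i^2\ge b_i\sqrt{a_ic_i}$. Given $N_i\ge b_i$, the first inequality implies the second.
\end{proof}

\subsection{Arbitrary smooth terms}

\begin{corollary}\label{cor:iso}
If each $F_i$ is $L_i$-smooth, then $N_i=\sqrt{[L_i/\mu_x]_1[L_i/\mu_y]_1}$ is admissible for all $\rho_x,\rho_y$.
\end{corollary}

\begin{proof}
Here $N_i=\sqrt{a_ic_i}\ge b_i$, which gives \eqref{A1}. If $L_i\ge L_j$, then $u_i=\sqrt{c_i}\ge\sqrt{c_{jl}}$. Otherwise $v_j=\sqrt{a_j}\ge\sqrt{a_{il}}$.
\end{proof}

\section{Discussion of the Results and Related Works}\label{sec:disc}

\subsection{Lower bounds}

A deterministic method repeatedly chooses an index $i$ and a point $z$, as arbitrary functions of the earlier answers, and receives $\nabla F_i(z)$. We make no linear span assumption. The next theorem is the converse of Theorem~\ref{th:main}. Its conditions on the data only exclude constants close to $1$.

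\begin{theorem}\label{th:lower}
There is an absolute constant $C$ with the following property. Fix the constants in Assumptions \ref{as:smooth}--\ref{as:weak} so that $\max_ia_i\ge2$, $\max_ic_i\ge2$, and $\max\{a_i,b_i,c_i\}\ge2$ for every $i$. Let $0<\varepsilon\le e^{-8}$. Suppose that a deterministic method finds an $\varepsilon$-solution of every problem with these constants, in every dimension, using at most $N_i\log\frac1\varepsilon$ calls of $\nabla F_i$ for each $i$. Then $CN$ is admissible.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:two}
In the setting of Section~\ref{sec:three}, let $0<\varepsilon\le e^{-8}$. Every budget $N$ achieved by a deterministic method satisfies $C'N\ge N^{\rm I}$ or $C'N\ge N^{\rm II}$ entrywise, where $C'$ is an absolute constant.
\end{corollary}

\begin{proof}
A function whose three block constants equal $L_R/2$ is $L_R$-smooth. Apply Theorem~\ref{th:lower} with these constants for $F_3$. In its hard instances, $F_1$ depends only on $x$ and $F_2$ only on $y$, so they have the form \eqref{pr:three}. Condition \eqref{A1} gives $CN\ge(\sqrt{\kappa_p},\sqrt{\kappa_q},\kappa_R/2)$. Moreover, $a_{13}\ge r/2$, $c_{23}\ge s/2$ and $b_3\ge\sqrt{rs}/2$. Each alternative in \eqref{A2} for the triple $(1,2,3)$ therefore implies $Cu_1\ge\sqrt{s/2}$ or $Cv_2\ge\sqrt{r/2}$.
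\end{proof}

For example, let $\mu_x=\mu_y=1$ and $L_p=L_q=L_R=\rho_x=\rho_y=\kappa$. Either composite can be called only $\cO(\sqrt\kappa\log\frac1\varepsilon)$ times. Yet one of the two must be called $\Omega(\kappa\log\frac1\varepsilon)$ times, however large the dimension-independent budget for $\nabla R$ is.

\subsection{Convex-concave terms}

The method of \cite{source} calls $\nabla p$ and $\nabla q$ equally often, and its count for $\nabla R$ depends on both composites. Kovalev and Borodich \cite{bilinear} separated all three counts for bilinear couplings. Their method also handles sums of monotone operators, but it charges a nonseparable term $\max\{a_i,b_i,c_i\}$ calls. Nguyen et al.\ \cite{multiblock} count block partial gradients separately, again for convex composites and a convex-concave coupling.

The closest work is \cite{nonlinear}. Its Theorems 2.2 and 2.3 establish the budget of Corollary~\ref{cor:cc}, and its optimality, for two strongly convex composites and one convex-concave coupling. That case is not new here, and neither is the removal of the extra logarithm of \cite{source} for convex composites. Corollary~\ref{cor:cc} extends it to several couplings.

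\subsection{Nonconvex terms}

Kovalev et al.\ \cite{sliding} showed that one of two terms in a strongly convex \emph{minimization} problem may be nonconvex at no cost. For saddle point problems, they treat such a term as a Lipschitz operator. The resulting count is linear in its smoothness constant divided by $\min\{\mu_x,\mu_y\}$. Another option is to absorb a nonconvex composite into the coupling, as in Table~\ref{tab}. Take $\mu_x=\mu_y=1$, $L_p=L_q=L_R=\rho_y=\kappa$ and $\rho_x=0$. Both approaches then give $\cO(\kappa\log\frac1\varepsilon)$ calls of $\nabla q$, whereas Corollary~\ref{cor:three} gives $\cO(\sqrt\kappa\log\frac1\varepsilon)$. We know of no earlier result showing that the individually optimal counts for \eqref{pr:three} can be incompatible.

\subsection{Techniques and limitations}

The potential in Theorem~\ref{th:step} comes from the partial conjugate of Kovalev and Gasnikov \cite{foam}. When $H$ is the gradient of a convex function of $x$, Algorithm~\ref{alg:step} is a variant of the asymmetric step of \cite{nonlinear}. That paper also uses a short recursion with inner solves free of logarithms, and recursive sliding appears earlier in \cite{bilinear}. Condition \eqref{eq:crit} is the relative error criterion of Solodov and Svaiter \cite{hpe}. \textsc{Refine} adapts recursive regularization \cite{allenzhu,rain,ar}, and nearly zero-sum games are studied in \cite{nearzero}. The new ingredients are the simultaneous acceleration of two such games in opposite variables and the graph rule that forms them.

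The necessity of \eqref{A1} is classical \cite{nesterov,zhang}, as is the resisting oracle \cite{ny}. A nonlinear link whose derivatives in distant variables vanish at zero is the key device of the lower bound in \cite{nonlinear}. We construct a homogeneous link of this kind whose nonconvexity is repaired by two quadratic chains. We then place the link and the two chains in three possibly different oracles.

Our constant is large: the proof gives $C(m)=(\cO(m))^{3m+1}$, and we make no claim of practical efficiency. The method needs to know the constants of the problem. Theorem~\ref{th:lower} covers deterministic methods, while the lower bounds of \cite{nonlinear} for convex-concave terms also cover randomized ones.

\appendix
\section{Missing proofs}

\subsection{Notation and basic facts}\label{app:not}

In Algorithm~\ref{alg:step}, put $A_0=0$ and $\lambda_k=A_k-A_{k-1}=\alpha_kA_k$. Then
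\begin{equation}\label{eq:weights}
A_k\le\theta,\qquad A_k\alpha_k\le2\theta/T,\qquad A_k\alpha_k^2\le4\theta/T^2 .
\end{equation}

In a standard equation, integrating (S2) along a segment gives
\begin{equation}\label{eq:box}
\max\{|\square f_i|,|\square g_i|\}\le b_i\|x-x'\|\|y-y'\|.
\end{equation}
Let $f=\sum_if_i$ and $g=\sum_ig_i$. The indices with $b_i>1$ cancel in $f-g$, so $|\square(f-g)|\le2m\|x-x'\|\|y-y'\|\le m\|z-z'\|^2$. Convexity and concavity, used at both $z$ and $z'$, give
\[
\ip{\nabla_xf(z)-\nabla_xf(z')}{x-x'}\ge\square f,\qquad -\ip{\nabla_yg(z)-\nabla_yg(z')}{y-y'}\ge-\square g.
\]
Hence
\begin{equation}\label{eq:mono}
\ip{V(z)-V(z')}{z-z'}\ge19m\|z-z'\|^2 .
\end{equation}
Being Lipschitz and strongly monotone, $V$ has a unique zero.

When we add $\zeta z+e$ to a term $V_i$, we add the same function $\frac\zeta2(\|x\|^2-\|y\|^2)+\ip{e_x}{x}-\ip{e_y}{y}$ to both $f_i$ and $g_i$. For $\zeta\ge0$ this preserves (S1) and (S3), and it increases the two diagonal constants in (S2) by at most $\zeta$.

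\subsection{Proof of Theorem~\ref{th:step}}\label{app:step}

Translate so that $z^*=0$. Replacing $G$ by $G-G(0)$ and $H$ by $H-H(0)$ changes $\Delta_k$ by $-\lambda_k(G(0)+H(0))=0$. So we may assume $G(0)=H(0)=0$.

Let $G=(\nabla_xf,-\nabla_yg)$ as in the definition of regularity. Adding a constant to $g$ and a function of $y$ to $f$ affects neither $G$ nor that definition. We may thus assume $g(0,0)=0$ and $f(0,\cdot)=g(0,\cdot)$. Regularity with $x'=0$ then gives
\begin{equation}\label{eq:swap}
g(x,y')-g(x,y)\ge f(x,y')-f(x,y)-\tfrac\mu4\|x\|\|y'-y\| .
\end{equation}
Put $G^k=G(x^k,\bar y^k)$ and
\[
E_k=\ip{G_x^k}{x^k}-f(x^k,\bar y^k).
\]
By strong convexity of $f(\cdot,\bar y^k)$ and strong concavity of $g(0,\cdot)$,
\begin{equation}\label{eq:Elow}
E_k\ge\tfrac\mu2\|x^k\|^2-f(0,\bar y^k)=\tfrac\mu2\|x^k\|^2-g(0,\bar y^k)\ge\tfrac\mu2\|x^k\|^2 .
\end{equation}

The definition of $\bar y^k$ gives $\lambda_ky^k=\lambda_k\bar y^k+A_{k-1}(\bar y^k-\bar y^{k-1})$. In particular, $A_{k-1}\|\bar y^k-\bar y^{k-1}\|\le\lambda_k(\|y^k\|+\|\bar y^k\|)$. Using strong concavity of $g(x^k,\cdot)$ and then \eqref{eq:swap}, we obtain
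\begin{align*}
\lambda_k\ip{G_y^k}{y^k}
&\ge\lambda_k\big[g(x^k,0)-g(x^k,\bar y^k)+\tfrac\mu2\|\bar y^k\|^2\big]+A_{k-1}\big[g(x^k,\bar y^{k-1})-g(x^k,\bar y^k)\big]\\
&\ge\lambda_kf(x^k,0)+A_{k-1}f(x^k,\bar y^{k-1})-A_kf(x^k,\bar y^k)\\
&\qquad+\tfrac{\mu\lambda_k}4\big[2\|\bar y^k\|^2-\|x^k\|(2\|\bar y^k\|+\|y^k\|)\big].
\end{align*}
Strong convexity of $f$ in $x$ gives
\[
f(x^k,0)\ge\tfrac\mu2\|x^k\|^2,\qquad f(x^k,\bar y^{k-1})\ge\ip{G_x^{k-1}}{x^k}-E_{k-1}.
\]
For real numbers $X,Y,Z$ we have $2X^2+2Z^2-2XZ-XY\ge X^2-XY\ge\frac12(X^2-Y^2)$. Combining these inequalities,
\begin{equation}\label{eq:Gpart}
\ip{A_kG_x^k-A_{k-1}G_x^{k-1}}{x^k}+\lambda_k\ip{G_y^k}{y^k}\ge A_kE_k-A_{k-1}E_{k-1}+\tfrac{\mu\lambda_k}8\big(\|x^k\|^2-\|y^k\|^2\big).
\end{equation}

Regularity is invariant under exchanging $x$ with $y$ and $(f,g)$ with $(-g,-f)$. The same argument therefore applies to $H^k=H(\bar x^k,y^k)$. It gives numbers $E_k'\ge\frac\mu2\|y^k\|^2$ such that
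\begin{equation}\label{eq:Hpart}
\ip{A_kH_y^k-A_{k-1}H_y^{k-1}}{y^k}+\lambda_k\ip{H_x^k}{x^k}\ge A_kE_k'-A_{k-1}E_{k-1}'+\tfrac{\mu\lambda_k}8\big(\|y^k\|^2-\|x^k\|^2\big).
\end{equation}
The left sides of \eqref{eq:Gpart} and \eqref{eq:Hpart} add up to $\ip{\Delta_k(z^k)}{z^k}$, and the last terms on the right cancel. Summing over $k$ and using \eqref{eq:Elow},
\[
\sum_{k=1}^T\ip{\Delta_k(z^k)}{z^k}\ge A_T(E_T+E_T')\ge\tfrac{\theta\mu}2\|z^T\|^2 .
\]

Condition \eqref{eq:crit} says that $\|z^k-w^k\|\le\|z^k-w^{k-1}\|$. Since $\Delta_k(z^k)=M(w^{k-1}-w^k)$,
\begin{align*}
\ip{\Delta_k(z^k)}{z^k}&=\tfrac M2\big(\|w^{k-1}\|^2-\|w^k\|^2+\|z^k-w^k\|^2-\|z^k-w^{k-1}\|^2\big)\\
&\le\tfrac M2\big(\|w^{k-1}\|^2-\|w^k\|^2\big).
\end{align*}
Thus $M\|w^T\|^2+\theta\mu\|z^T\|^2\le M\|z^0\|^2$. Convexity of $\|\cdot\|^2$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

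We use the following observation several times. If $r>1$, the vertices $f_i$ with $a_i>1$ are pairwise adjacent, so they lie in the same group. The same holds for the vertices $g_j$ with $c_j>1$ if $s>1$.

\textbf{(a)} \emph{No component contains both a tight $f_i$ and a tight $g_j$.} Suppose otherwise. Take a simple path from $f_i$ to $g_j$, and let $f_lg_l$ be its first edge between an $f$-vertex and a $g$-vertex. Either $l=i$, or $f_l$ is preceded by an $f$-vertex, in which case $\min\{a_l,r\}>1$. Since $a_i>1$, both cases give $a_{il}>1$. Similarly, either $l=j$ or $g_l$ is followed by a $g$-vertex, so $c_{jl}>1$. Also $b_l>1$ and $u_i=v_j=1$. This contradicts \eqref{A2}.

Hence $\cG$ has no tight $f$-vertex and $\cH$ has no tight $g$-vertex. Every number in \eqref{eq:t} therefore exceeds $1$, and so does $t$.

\emph{Condition \eqref{A1}.} Clearly $N_i'\ge b_i'$. The inequality $N_i'\ge\sqrt{a_i'}$ is immediate if $f_i\in\cH$ or $a_i=1$. In the remaining case it follows from $t\le u_i$. The argument for $c_i'$ is symmetric.

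\emph{Condition \eqref{A2}.} Let $(i,j,l)$ be critical for $\pi'$. Since $\pi'\le\pi$, it is also critical for $\pi$. Hence $f_i,f_l,g_l,g_j$ lie in one component.

Suppose that this component is in $\cG$. Then $a_i'=a_i$. The numbers $b_l',c_j',c_l'$ exceed $1$, so they equal $b_l/t$, $c_j/t^2$ and $c_l/t^2$. If $j\ne l$, then $s\ge s'>1$, and the observation gives $s'=s/t^2$. Consequently
\[
u_i'\ge u_i/t,\qquad v_j'\ge v_j,\qquad c_{jl}'=c_{jl}/t^2,\qquad a_{il}'\le a_{il},\qquad b_l'=b_l/t .
\]
Each alternative in \eqref{A2} is therefore preserved. The case of $\cH$ is symmetric.

\emph{The rank decreases.} We have $N_i'\le N_i$. If $f_i\in\cG$, this gives $u_i'\le u_i$. If $f_i\in\cH$, then $u_i'=\max\{t,N_i\}/\max\{t,\sqrt{a_i}\}\le u_i$, because $N_i\ge\sqrt{a_i}$. Likewise $v_i'\le v_i$. Finally, an entry that attains the minimum in \eqref{eq:t} becomes $1$.

\textbf{(b)} Let $f^\cG,f^\cH,g^\cG,g^\cH$ be the sums of the functions $f_i$ or $g_j$ over the two groups. We claim that $f^\cG$ and $f^\cH$ are $m$-weakly convex in $x$. For $r=1$ this follows from (S3). For $r>1$, by the observation, one of the two sums contains only functions with $a_i=1$, so it is $m$-smooth in $x$. The other sum is a convex function minus this one, which proves the claim. Symmetrically, $g^\cG$ and $g^\cH$ are $m$-weakly concave in $y$.

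The operator $G$ is generated by $f^\cG+\frac M4\|x\|^2$ and $g^\cG-\frac M4\|y\|^2$. These functions are $9m$-strongly convex in $x$ and $9m$-strongly concave in $y$, respectively, and $9m\ge\mu$. If $b_l>1$, then $f_l=g_l$ and the two vertices lie in the same group, so this index contributes nothing to $f^\cG-g^\cG$. By \eqref{eq:box},
\[
|\square(f^\cG-g^\cG)|\le2m\|x-x'\|\|y-y'\|,
\]
and $2m=\mu/4$. The same argument applies to $H$.

\textbf{(c)} For each vertex $\varphi\in\{f_i,g_i\}$, define
\[
\tilde\varphi(x,y)=A_k\varphi(x,\bar y)\ \text{ if }\varphi\in\cG,\qquad \tilde\varphi(x,y)=A_k\varphi(\bar x,y)\ \text{ if }\varphi\in\cH .
\]
Put $\tilde V_i=(\nabla_x\tilde f_i,-\nabla_y\tilde g_i)$. It is computed from $V_i(x,\bar y)$ and $V_i(\bar x,y)$. By the chain rule,
\[
\Delta_k(z)+M(z-w^{k-1})=\sum_i\tilde V_i(z)+(\zeta z+e)+Mz,
\]
where $\zeta=\frac M2A_k(1+\alpha_k^2)\le\theta M$ and $e$ is a known vector.

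If $b_i'>1$, then $b_i>1$ and $\tilde f_i=\tilde g_i$, which is (S1). By \eqref{eq:weights} and $T\ge t$, the terms $\tilde V_i$ satisfy (S2) with constants $4\theta(a_i',b_i',c_i')$. Each $f_i$ is $\min\{r,a_i\}$-weakly convex in $x$. By \eqref{eq:weights} and the definition of $r'$, the function $\tilde f_i$ is then $4\theta r'$-weakly convex in $x$. Likewise, $\tilde g_i$ is $4\theta s'$-weakly concave in $y$.

Now add $\zeta z+e$ to $\tilde V_1$. Since $4\theta+\theta M=1$, condition (S2) holds with data $\pi'$. By the proof of (b), before this addition $\sum_i\tilde f_i$ was $mA_k(1+\alpha_k^2)$-weakly convex in $x$. This constant is at most $\zeta$, so the sum is now convex in $x$. In the same way $\sum_i\tilde g_i$ is now concave in $y$. Hence (S3) holds. \qed

\subsection{Proof of Theorem~\ref{th:rec}}\label{app:rec}

For $h=0$ all terms are explicit, so (a) is immediate. We show that (a) for $h$ implies (b) for $h$, and that (b) for $h-1$ implies (a) for $h$.

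\textbf{From (a) to (b).} We first check that the calls of \textsc{Solve} are legitimate. The pair $(\pi^{(n)},N^{(n)})$ satisfies \eqref{A1}. Its slacks satisfy
\[
u_i^{(n)}=\frac{\max\{2^n,N_i\}}{\max\{2^n,\sqrt{a_i}\}}\le u_i,
\]
with equality if $a_i^{(n)}>1$, and similarly for $v_j^{(n)}$. For a triple that is critical for $\pi^{(n)}$, the left sides in \eqref{A2} are thus unchanged, while the right sides have not increased. So $N^{(n)}$ is admissible, and the rank is at most $h$.

Division by $4$ and subtraction of a constant vector turn a standard equation with data $\pi^{(n-1)}$ into one with data $\pi^{(n)}$. A term that is replaced at stage $n$ has $a_i^{(n)}=b_i^{(n)}=c_i^{(n)}=1$ by \eqref{A1}. Its new functions $f_i=g_i$ equal $\frac12\|x\|^2-\frac12\|y\|^2$ plus a linear function. The new $f_i$ minus the old one is convex in $x$, and the new $g_i$ minus the old one is concave in $y$. The equation therefore remains standard, and all terms with $N_i^{(n)}=1$ are explicit.

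The old term is $2$-Lipschitz, so a replacement changes the operator at $z$ by at most $3\|z-\hat z^n\|$. Let $V$ denote the input operator, and let $W_n$ be $4^n$ times the operator passed to \textsc{Solve} at stage $n$. Up to the replacements, $W_n(z)=W_{n-1}(z)+15m\,4^n(z-\hat z^n)$. Hence
\begin{equation}\label{eq:W}
\|W_0(z)-V(z)\|\le3m\|z-z^0\|,\qquad \|W_n(z)-W_{n-1}(z)\|\le18m\,4^n\|z-\hat z^n\|\quad(n\ge1).
\end{equation}

Let $z_n^*$ be the zero of $W_n$, and put $d_n=\|\hat z^n-z_n^*\|$. By (a), $\|\hat z^{n+1}-z_n^*\|\le d_n/32$. For $n<J$, inequalities \eqref{eq:mono} and \eqref{eq:W} give
\[
\|z_{n+1}^*-z_n^*\|\le\frac{\|W_{n+1}(z_n^*)\|}{19m\,4^{n+1}}\le\|z_n^*-\hat z^{n+1}\|\le\frac{d_n}{32}.
\]
Therefore $d_{n+1}\le d_n/16$ and $\|z_J^*-z_n^*\|\le d_n/30$.

At stage $J$ all budgets equal $1$, so the output is exactly $z=z_J^*$. It satisfies $\|z-\hat z^n\|\le\frac{31}{30}16^{-n}d_0$ and $\|z-z^0\|\ge\frac{29}{30}d_0$. Since $W_J(z)=0$, summing \eqref{eq:W} gives
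\[
\|V(z)\|\le\Big(3m+18m\cdot\frac{31}{29}\sum_{n\ge1}4^{-n}\Big)\|z-z^0\|\le10m\|z-z^0\|\le M\|z-z^0\| .
\]
The input term $V_i$ is evaluated once when it is replaced, and at most $K_hN_i/2^n$ times at each earlier stage $n$. The total is at most $(2K_h+1)N_i$.

\textbf{From (b) to (a).} We may assume that the rank is positive. By Lemma~\ref{lem:split}, the auxiliary equations are standard and $(\pi',N')$ has rank at most $h-1$. So \textsc{Refine} returns points that satisfy \eqref{eq:crit}, and Theorem~\ref{th:step} applies. By \eqref{eq:par}, $\theta\mu/M\ge1/(60m)$. Since $(1+\frac1{60m})^{600m}\ge2^{10}$, the $600m$ runs divide the distance to $z^*$ by at least $32$.

If $N_i>1$, then $t\le N_i$ and $N_i'=N_i/t\ge1$. One iteration of Algorithm~\ref{alg:step} evaluates $V_i$ at most $2(2K_{h-1}+1)N_i'$ times inside \textsc{Refine}, and twice more for the updates. As $T\le2t$, the total is at most
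\[
600m\cdot2t\cdot4(K_{h-1}+1)\frac{N_i}{t}=K_hN_i .
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

After rescaling and translation, $\mu_x=\mu_y=1$ and $z^0=0$. Every entry of $\pi$ that exceeds $1$ then equals the corresponding constant in the assumptions. Fix a method as in the theorem.

\subsubsection*{Step 1: chains}

Let $0<\omega\le2$. An \emph{$\omega$-chain} is a sequence of problems from the class, indexed by $n$, whose coordinates are grouped into cells $0,\dots,n$, with the following two properties.
\begin{itemize}
\item There is a point $\hat z$ whose part in cell $\nu<n$ is $e^{-\omega\nu}$ times a fixed nonzero vector. Its part in cell $n$ and the gradient $\nabla F(\hat z)$ both tend to zero as $n\to\infty$.
\item Each sequence of oracle indices determines sets of \emph{revealed} coordinates $I_0\subseteq I_1\subseteq\cdots$, where $I_k$ depends only on the first $k$ indices. If the $k$-th index is $i$, then $\nabla F_i$ maps vectors supported on $I_{k-1}$ to vectors supported on $I_k$.
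\end{itemize}

\begin{lemma}\label{lem:chain}
Suppose that, for all $n$ and all index sequences within the budget of the method, the revealed coordinates of an $\omega$-chain lie in cells $0,\dots,\nu_0$. Then $\nu_0\ge\frac1{4\omega}\log\frac1\varepsilon$.
\end{lemma}

\begin{proof}
Fix $n$. Let $U,W$ be matrices with orthonormal columns, in which the number of rows exceeds the number of columns by more than $1+\sum_iN_i\log\frac1\varepsilon$. Consider the terms $F_i(U^\top x,W^\top y)$. Add $\frac12\|x-UU^\top x\|^2$ to a term with $a_i\ge2$, and subtract $\frac12\|y-WW^\top y\|^2$ from a term with $c_j\ge2$. The new summands act on the orthogonal complements of the ranges of $U$ and $W$. Hence the problem stays in the class, and its saddle point is $(Ux^*,Wy^*)$.

We choose the columns while the method runs. The columns indexed by $I_0$ are fixed at the start. After the $k$-th query, choose the columns indexed by $I_k\setminus I_{k-1}$ orthogonal to the earlier columns and to the corresponding parts of the first $k$ queries. At the end, choose the remaining columns orthogonal to the earlier columns, all queries and the output. For the $k$-th query, $(U^\top x,W^\top y)$ is then supported on $I_{k-1}$. So the answer depends only on columns that are already chosen, and the run is consistent with the final problem.

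The output has no component along the columns of the cells beyond $\nu_0$. Hence $\|z^*_{>\nu_0}\|^2\le\varepsilon\|z^*\|^2$, where $z^*_{>\nu_0}$ is the part of $z^*$ in those cells. Strong monotonicity gives $\|z^*-\hat z\|\le\|\nabla F(\hat z)\|\to0$. Letting $n\to\infty$, we obtain $e^{-2\omega(\nu_0+1)}\le\varepsilon$. Thus $\nu_0+1\ge\frac1{2\omega}\log\frac1\varepsilon\ge2$, and the claim follows.
\end{proof}

\subsubsection*{Step 2: necessity of (A1)}

Let $x,y\in\R^{n+1}$, and let cell $\nu$ be $(x_\nu,y_\nu)$. In both constructions below, we add to $F_i$ a linear function of cell $0$ that cancels the part of $\nabla F(\hat z)$ in that cell. Unspecified terms are zero.

If $a_i\ge2$, put $\frac{a_i}{16}\sum_{\nu<n}(x_\nu-x_{\nu+1})^2+\frac12\|x\|^2$ in $F_i$. This function is $a_i$-smooth. Put $-\frac12\|y\|^2$ in a term with $c_j\ge2$. Take $\hat x_\nu=e^{-\omega\nu}$ and $\hat y=0$, where $\sinh^2(\omega/2)=2/a_i$. Then $\omega\le\sqrt{8/a_i}\le2$.

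If $b_i\ge2$, put $\frac{b_i}2\sum_{\nu<n}(x_\nu y_{\nu+1}-x_{\nu+1}y_\nu)$ in $F_i$. Put $\frac12\|x\|^2$ and $-\frac12\|y\|^2$ in terms whose corresponding diagonal constants are at least $2$. Take $\hat x_\nu=\hat y_\nu=e^{-\omega\nu}$, where $\sinh\omega=1/b_i$. Then $\omega\le1/b_i$.

In both cases, substitution shows that $\nabla F(\hat z)$ vanishes outside cell $n$, where it is $\cO(e^{-\omega n})$. Starting from cell $0$, a call of $\nabla F_i$ reveals one more cell, and other calls reveal nothing. Lemma~\ref{lem:chain} gives $N_i\ge\sqrt{a_i}/12$ in the first case and $N_i\ge b_i/4$ in the second. By symmetry, $N_i\ge\sqrt{c_i}/12$ if $c_i\ge2$. At least one of the three cases applies, so $N_i\ge1/12$. Therefore
\begin{equation}\label{eq:A1}
24N_i\ge\max\{\sqrt{a_i},b_i,\sqrt{c_i}\}\qquad\text{for all }i .
\end{equation}

\subsubsection*{Step 3: a nonconvex link}

\begin{lemma}\label{lem:link}
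There are an absolute constant $C_0\ge5$ and a $C_0$-smooth function $\psi$ on $\R^2\times\R^2$ with the following properties. Write $w=(\xi,\eta)$, $w'=(\xi',\eta')$, $d=w-w'$ and $\Psi(w,w')=\psi(w,w')+\frac{C_0}2(d_1^2-d_2^2)$.
\begin{itemize}
\item[\rm(a)] $\Psi$ is convex in $(\xi,\xi')$ and concave in $(\eta,\eta')$.
\item[\rm(b)] $\nabla_{w'}\psi(w,0)=0$ for all $w$.
\item[\rm(c)] If $\min\{\xi',\eta'\}>C_0\|d\|$, then $\Psi=\xi\eta'-\xi'\eta+\chi(d)$, where $\chi$ is a fixed $C^1$ function that is positively homogeneous of degree two.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $C$ denotes absolute constants. Put
\[
\phi(d)=2(d_2-d_1)\|d\|,\qquad \gamma_1(d)=-\partial_1\phi(d)-d_2,\qquad \gamma_2(d)=\partial_2\phi(d)-d_1 .
\]
For $d\ne0$, the inequality $d_1d_2\le\frac12\|d\|^2$ gives
\[
-\partial_1\phi=\frac{2(2d_1^2+d_2^2-d_1d_2)}{\|d\|}\ge\|d\|,\qquad \partial_2\phi=\frac{2(d_1^2+2d_2^2-d_1d_2)}{\|d\|}\ge\|d\| .
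\]
Hence $\gamma_1,\gamma_2\ge0$. By homogeneity, $\phi$ is $C$-smooth, and for $d\ne0$ we have $\gamma_j\le C\|d\|$, $\|\nabla\gamma_j\|\le C$ and $\|\nabla^2\gamma_j\|\le C/\|d\|$.

Next, with $(\cdot)_+=\max\{\cdot,0\}$, define
\[
\Lambda(\gamma,\xi)=\tfrac12(\gamma-\xi)_+^2+\tfrac12(-\gamma-\xi)_+^2-\tfrac12\gamma^2 .
\]
This function is $C^1$ and piecewise quadratic, and $\Lambda+\frac12\gamma^2$ is convex. For $\gamma\ge0$, it equals $-\frac12\gamma^2$ if $\xi\ge\gamma$, equals $\frac12\xi^2-\gamma\xi$ if $|\xi|\le\gamma$, and equals $\xi^2+\frac12\gamma^2$ if $\xi\le-\gamma$. In particular, for $\gamma\ge0$,
\begin{equation}\label{eq:Lam}
|\partial_\gamma\Lambda|\le\gamma,\qquad \Lambda(\gamma,0)=0,\qquad \partial_\xi\Lambda(\gamma,0)=-\gamma .
\end{equation}

Let $\Lambda_j(d,\xi)=\Lambda(\gamma_j(d),\xi)$. By \eqref{eq:Lam}, $\|\nabla_d\Lambda_j\|\le C\|d\|$, so $\Lambda_j$ is $C^1$ on all of $\R^3$. Its gradient is locally Lipschitz on $\{d\ne0\}$, and almost everywhere
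\[
\nabla^2\Lambda_j=P^\top(\nabla^2\Lambda)P+\partial_\gamma\Lambda\cdot\operatorname{diag}(\nabla^2\gamma_j,0),
\]
where $P$ is the Jacobian of $(d,\xi)\mapsto(\gamma_j(d),\xi)$. By \eqref{eq:Lam}, this matrix is bounded. Since $\nabla^2\Lambda\succeq-\operatorname{diag}(1,0)$, we also have $\nabla^2\Lambda_j\succeq-C\operatorname{diag}(1,1,0)$. Almost every segment misses the line $d=0$ and meets the exceptional set in a set of length zero. Integrating along such segments and using continuity of the gradient, we find that $\Lambda_j$ is $C$-smooth and that $\Lambda_j+C\|d\|^2$ is convex.

Now set
\[
\psi(w,w')=\xi\eta'-\xi'\eta+\phi(d)+\Lambda_1(d,\xi')-\Lambda_2(d,\eta').
\]
This function is $C$-smooth. Fix $\eta$ and $\eta'$. Then the first two summands are linear, $\phi$ and $\Lambda_2$ are $C$-smooth functions of $d_1$ alone, and $\Lambda_1+Cd_1^2$ is convex. So $\Psi$ is convex in $(\xi,\xi')$ for large $C_0$. Concavity in $(\eta,\eta')$ follows in the same way, which proves (a).

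At $w'=0$ we have $d=w$, and \eqref{eq:Lam} gives
\[
\partial_{\xi'}\psi=-\eta-\partial_1\phi(w)-\gamma_1(w)=0,\qquad \partial_{\eta'}\psi=\xi-\partial_2\phi(w)+\gamma_2(w)=0 .
\]
This proves (b). Finally, take $C_0$ so large that $\gamma_j\le C_0\|d\|$. Then (c) holds with $\chi=\phi-\frac12\gamma_1^2+\frac12\gamma_2^2+\frac{C_0}2(d_1^2-d_2^2)$.
\end{proof}

\subsubsection*{Step 4: delaying the quadratic correction}

The correction $\frac{C_0}2(d_1^2-d_2^2)$ would reveal $w'$ in one call. We therefore spread it over many coordinates. For an integer $\ell\ge1$, let $x$ consist of \emph{nodes} $x_0,\dots,x_n$ and \emph{inner coordinates} $x_{\nu,k}$, where $0\le\nu<n$ and $0<k<\ell$. With the conventions $x_{\nu,0}=x_\nu/\sqrt\ell$ and $x_{\nu,\ell}=x_{\nu+1}/\sqrt\ell$, put
\[
D_\ell(x)=\frac{\ell^2}2\sum_{\nu<n}\sum_{k=1}^\ell(x_{\nu,k-1}-x_{\nu,k})^2 .
\]
Since $0\le D_\ell\le2\ell^2\|x\|^2$, this quadratic form is convex and $4\ell^2$-smooth.

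Let $\delta_{\nu,k}=x_{\nu,k}-(1-\frac k\ell)x_{\nu,0}-\frac k\ell x_{\nu,\ell}$ be the deviation from linear interpolation. Expanding the squares and using $\delta_{\nu,0}=\delta_{\nu,\ell}=0$, we get
\begin{equation}\label{eq:D}
D_\ell(x)=\frac12\sum_{\nu<n}(x_\nu-x_{\nu+1})^2+D^0_\ell(x),\qquad D_\ell^0(x)=\frac{\ell^2}2\sum_{\nu<n}\sum_{k=1}^\ell(\delta_{\nu,k-1}-\delta_{\nu,k})^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $\sum_{\nu,k}\delta_{\nu,k}^2\le2D^0_\ell$. Convexity of the square gives $\sum_{0<k<\ell}x_{\nu,k}^2\le2\sum_k\delta_{\nu,k}^2+x_\nu^2+x_{\nu+1}^2$. Therefore
\begin{equation}\label{eq:poinc}
\|x\|^2\le3\sum_{\nu\le n}x_\nu^2+4D_\ell^0(x).
\end{equation}

\subsubsection*{Step 5: the hard instance}

Put $C_1=\sqrt{7C_0}$, and let $\sigma_0\ge1$ be an absolute constant chosen below. Fix a triple $(i,j,l)$ and numbers $\sigma,\tau\ge\sigma_0$ such that
\begin{equation}\label{eq:fit}
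C_1\sigma\le\sqrt{a_{il}},\qquad C_1\tau\le\sqrt{c_{jl}},\qquad C_1^2\sigma\tau\le b_l .
\end{equation}
Set
\[
\ell_x=\Big\lfloor\frac{\sqrt{a_i}}{C_1\sigma}\Big\rfloor\ge1,\qquad \ell_y=\Big\lfloor\frac{\sqrt{c_j}}{C_1\tau}\Big\rfloor\ge1,\qquad \omega=\frac2{\sigma\tau},\qquad d^0=(1-e^{-\omega})(\sigma,\tau),
\]
and
\[
\beta_x=2\sigma\tau\sinh\omega+\sigma(e^\omega-1)\partial_1\chi(d^0),\qquad \beta_y=2\sigma\tau\sinh\omega-\tau(e^\omega-1)\partial_2\chi(d^0).
\]
As $\min\{\sigma,\tau\}\to\infty$, the quantities $d^0$, $\sigma(e^\omega-1)$ and $\tau(e^\omega-1)$ tend to zero, while $2\sigma\tau\sinh\omega\to4$. We choose $\sigma_0$ so that, for all $\sigma,\tau\ge\sigma_0$,
\begin{equation}\label{eq:beta}
\beta_x,\beta_y\in[3,5],\qquad e^{-\omega}\min\{\sigma,\tau\}>C_0\|d^0\| .
\end{equation}

Let $x$ and $y$ be structured as in Step 4, with lengths $\ell_x$ and $\ell_y$. Cell $\nu$ consists of $x_\nu,y_\nu$ and the inner coordinates with first index $\nu$. Put $w_\nu=(\sigma x_\nu,\tau y_\nu)$ and
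\[
S(x,y)=\sum_{\nu<n}\psi(w_\nu,w_{\nu+1})+\frac12\sum_{\nu\le n}(\beta_xx_\nu^2-\beta_yy_\nu^2)+S_0(x_0,y_0),
\]
where $S_0$ is a linear function chosen below. We assign
\[
C_0\sigma^2D_{\ell_x}(x)\ \text{ to }F_i,\qquad -C_0\tau^2D_{\ell_y}(y)\ \text{ to }F_j,\qquad S\ \text{ to }F_l .
\]
Functions assigned to the same term are added, and all other terms are zero.

\emph{Assumptions \ref{as:smooth} and \ref{as:weak}.} Splitting the links into even and odd ones shows that their sum is $2C_0$-smooth in $(w_\nu)_\nu$. Hence $S$ has block constants $(3C_0\sigma^2,\,2C_0\sigma\tau,\,3C_0\tau^2)$. The middle one is at most $b_l$ by \eqref{eq:fit}.

If $i\ne l$, then $F_l$ is $3C_0\sigma^2$-smooth in $x$, and $3C_0\sigma^2\le a_{il}\le\min\{a_l,r\}$. In this case $F_i$ is convex in $x$, with smoothness constant $4C_0\sigma^2\ell_x^2\le a_i$. If $i=l$, this term has smoothness constant at most $7C_0\sigma^2\ell_x^2\le a_l$ in $x$. It is then the only term that depends on $x$, so it is convex in $x$ by the next paragraph. The variable $y$ is treated symmetrically.

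\emph{Assumption \ref{as:sum}.} By \eqref{eq:D},
\begin{equation}\label{eq:F}
\begin{aligned}
F=\sum_{\nu<n}\Psi(w_\nu,w_{\nu+1})+S_0&+\Big[C_0\sigma^2D^0_{\ell_x}(x)+\frac{\beta_x}2\sum_\nu x_\nu^2\Big]\\
&-\Big[C_0\tau^2D^0_{\ell_y}(y)+\frac{\beta_y}2\sum_\nu y_\nu^2\Big].
\end{aligned}
\end{equation}
The first sum is convex-concave by Lemma~\ref{lem:link}(a). By \eqref{eq:poinc} and \eqref{eq:beta}, the quadratic forms in brackets are at least $\frac12\|x\|^2$ and $\frac12\|y\|^2$. So $F$ is $1$-strongly convex-strongly concave.

\emph{The point $\hat z$.} Let $\hat x_\nu=\hat y_\nu=e^{-\omega\nu}$, and define the inner coordinates by linear interpolation. The forms $D^0_{\ell_x}$ and $D^0_{\ell_y}$ then have zero gradient. We have $w_\nu-w_{\nu+1}=e^{-\omega\nu}d^0$, so by \eqref{eq:beta} Lemma~\ref{lem:link}(c) applies in a neighborhood of every pair $(w_\nu,w_{\nu+1})$. For $0<\nu<n$, formula \eqref{eq:F} and the homogeneity of $\nabla\chi$ give
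\begin{align*}
\partial_{x_\nu}F(\hat z)&=e^{-\omega\nu}\big[-2\sigma\tau\sinh\omega-\sigma(e^\omega-1)\partial_1\chi(d^0)+\beta_x\big]=0,\\
\partial_{y_\nu}F(\hat z)&=e^{-\omega\nu}\big[2\sigma\tau\sinh\omega-\tau(e^\omega-1)\partial_2\chi(d^0)-\beta_y\big]=0 .
\end{align*}
Choose $S_0$ so that the derivatives in $x_0$ and $y_0$ vanish too. The derivatives in $x_n$ and $y_n$ equal $e^{-\omega n}$ times constants independent of $n$. Hence $\nabla F(\hat z)\to0$.

\emph{Revealed coordinates.} We keep a state $(\nu,k_x,k_y)$ with $0\le k_x<\ell_x$ and $0\le k_y<\ell_y$, starting from $(0,0,0)$. The revealed set consists of all cells before $\nu$, the nodes $x_\nu,y_\nu$, and the first $k_x$ inner $x$-coordinates and first $k_y$ inner $y$-coordinates of cell $\nu$.

A vector supported on this set has $w_{\nu+1}=\dots=w_n=0$. By Lemma~\ref{lem:link}(b), $\nabla S$ at such a vector is supported on the same set. Each of $\nabla D_{\ell_x}$ and $\nabla D_{\ell_y}$ reaches at most one further coordinate along its own chain. Accordingly, a call of $\nabla F_i$ increases $k_x$ by one, and a call of $\nabla F_j$ increases $k_y$ by one; if $i=j$, it increases both. When $k_x$ reaches $\ell_x$ or $k_y$ reaches $\ell_y$, the state becomes $(\nu+1,0,0)$. The state stops changing once $\nu=n$.

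We have thus built an $\omega$-chain. Within the budget, $\nu\le(N_i/\ell_x+N_j/\ell_y)\log\frac1\varepsilon$. Since $\lfloor\lambda\rfloor\ge\lambda/2$ for $\lambda\ge1$, Lemma~\ref{lem:chain} shows that \eqref{eq:fit} implies
\begin{equation}\label{eq:key}
2C_1(\sigma u_i+\tau v_j)\ge\frac{N_i}{\ell_x}+\frac{N_j}{\ell_y}\ge\frac{\sigma\tau}8 .
\end{equation}

\subsubsection*{Step 6: necessity of (A2)}

Let $C_2=\max\{24\sigma_0,64C_1\}$, and take $\sigma=C_2v_j$ and $\tau=C_2u_i$. By \eqref{eq:A1}, $\sigma,\tau\ge\sigma_0$. The left side of \eqref{eq:key} equals $4C_1\sigma\tau/C_2\le\sigma\tau/16$, so \eqref{eq:key} is false. Therefore one of the inequalities in \eqref{eq:fit} fails. With $C=C_1C_2$, this means
\[
Cv_j>\sqrt{a_{il}}\qquad\text{or}\qquad Cu_i>\sqrt{c_{jl}}\qquad\text{or}\qquad (Cu_i)(Cv_j)>b_l .
\]
So $CN$ satisfies \eqref{A2} for every triple. Since $C\ge24$, it also satisfies \eqref{A1} by \eqref{eq:A1}. \qed

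\end{document}
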